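# Age Aware Fetching and Broadcast over Unknown Lossy Channels: The Optimal Competitive Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a sensor cloud service provider (SCSP) that pays to fetch and broadcast a content, and pays an age cost for users holding stale copies. Each broadcast uses one of $L$ modes and reaches a random set of users. Losses are independent across broadcasts but may be arbitrarily correlated across users. Feedback is immediate, and the SCSP may rebroadcast within a slot. We show that a break-even policy that knows no statistics costs at most $L+1$ times as much as the best policy that knows the channel laws and all future requests. This holds for any number of users and any nondecreasing age costs. No statistics-free policy, even a randomized one, has a smaller ratio. In particular, the optimal ratio for a single mode is exactly $2$.

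We obtain three further results for costs that are additive over users. With a continuum of transmit powers, independent Rayleigh fading and known path losses, there is a $35$-competitive policy. With one broadcast per slot, known Bernoulli request and loss probabilities, and a growth condition on the costs, an explicit sum-of-indices policy is within a factor $2$ of the optimal average cost. With one mode, known loss probabilities and no feedback for either the policy or the benchmark, the optimal ratio is $e/(e-1)$.

## I. Introduction

In a Sensing-as-a-Service system, an SCSP buys measurements from a sensor and delivers them to users over a shared medium. Frequent fetching is expensive, while infrequent fetching leaves the users with outdated data. Since one broadcast serves everyone, the SCSP must weigh the needs of all the users in a single decision.

Koley et al. [1] formulate this trade-off as a Markov decision process (MDP) with Bernoulli requests and a reliable channel. Their exact algorithm for heterogeneous users is exponential in the number of users $N$. They therefore propose a linear-time Whittle index heuristic and evaluate it numerically. They leave channel failures, power control and multiple sensors for future work.

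Channel failures change the nature of the problem. On a reliable channel all users have the same age, and every broadcast renews the system. On a lossy channel each user has its own age, and a broadcast that reaches everyone may be extremely rare. The joint loss law alone has $2^N-1$ parameters, which the SCSP is unlikely to know.

We ask how well an SCSP can do without solving this MDP and without knowing its parameters. We determine the worst-case answer exactly, and it does not depend on $N$.

### A. Related work

Paying for an action once the cost of inaction has matched its price is the break-even rule of Karlin et al. [2]. Rules of this kind are $2$-competitive for lot sizing [3] and TCP acknowledgement [4]. Randomization gives $e/(e-1)$ for ski rental [5] and TCP acknowledgement [6]. In all these problems an action is certain to succeed. Our contribution is the analysis when it succeeds only for a random set of users.

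Tseng and Hsu [7], Liu et al. [8], and Hsu and Tseng [9] give competitive policies for age and update costs on a single link. Hsu [10] treats broadcast with power levels, linear ages and adversarial channel states, but no requests. Tripathi and Modiano [11] study regret under time-varying age costs. Our setting has adversarial requests and costs, many users, and a stochastic channel of unknown law.

Zhong et al. [12] analyze stopping rules for multicast updates. Lin et al. [13] formulate multicast with feedback and rateless codes as an MDP, and turn to a suboptimal policy for large networks.

Two further ideas are borrowed. Choosing among options with probabilities inversely proportional to their costs comes from the harmonic algorithm of Raghavan and Snir [14]. Charging a decision for the future cost that it makes unavoidable comes from Levi et al. [15].

### B. Our Contributions

1. With $L$ modes, immediate feedback and rebroadcasts within a slot, the optimal competitive ratio without channel knowledge is exactly $L+1$ (Theorem 1). It is attained by a policy with a single counter.
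2. With additive costs, known path losses and independent fading from a regular law, the dependence on the number of power levels disappears. The ratio is at most $35$ for Rayleigh fading (Theorem 2).
3. For the average cost problem of [1] with correlated losses and one broadcast per slot, we give explicit per-user indices with a factor $2$ guarantee, under a growth condition on the costs (Theorem 3).
4. With additive costs, one mode, known loss probabilities and no feedback, the optimal ratio is $e/(e-1)$ (Theorem 4). This includes the reliable channel of [1].

## II. System Model

There are $N$ users and slots $t=1,\dots,T$.

*Broadcasts:* A broadcast in slot $t$ carries content fetched in that slot. A broadcast in mode $\ell\in\{1,\dots,L\}$ costs $C_\ell>0$. It reaches a random set of users with law $\mu_\ell$, independently of the past. The laws $\mu_\ell$ are arbitrary. A mode may represent a power level, a beam or a carrier. When $L=1$ we write $C_f$ for the cost.

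*Actions:* The SCSP learns the outcome of each broadcast immediately and may broadcast again in the same slot, as in automatic repeat request. Section V removes rebroadcasts and Section VI removes feedback.

*Age dynamics:* The initial ages $\tau_i(0)\in\mathbb Z_+$ are given. We set $\tau_i(t)=0$ if user $i$ receives a broadcast in slot $t$, and $\tau_i(t)=\tau_i(t-1)+1$ otherwise.

*Costs:* At the start of slot $t$, the requests determine a function $f_t:\mathbb Z_+^N\to[0,\infty)$, nondecreasing in each coordinate. The age cost of the slot is $f_t(\tau(t))$. The costs are *additive* if $f_t(\tau)=\sum_i c_{i,t}(\tau_i)$ with each $c_{i,t}$ nonnegative and nondecreasing. The cost in [1] is
$$c_{i,t}(\tau)=s_i(t)\,\bar C_i(\tau),\tag{1}$$
where $s_i(t)\in\{0,1\}$ indicates a request and $\bar C_i$ is the expected version age cost, with $\bar C_i(0)=0$.

*Objective:* Let $J(\pi)$ be the expected total broadcast and age cost of a policy $\pi$. Let $\mathrm{OPT}$ be its infimum over randomized policies that know $T$, all the $f_t$ and all the $\mu_\ell$ in advance. Such policies see the outcome of a broadcast only after making it.

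An *online* policy knows neither $T$ nor the future $f_t$. It is *statistics-free* if it also does not know the $\mu_\ell$.

**Definition 1.** A policy $\pi$ is $\rho$-competitive if $J(\pi)\le\rho\,\mathrm{OPT}+b$ on every instance, for some $b\ge 0$ independent of $T$, the $f_t$ and the $\mu_\ell$.

All our upper bounds have $b=0$. If the requests are random and independent of the channel, we may condition on them. The bounds then hold against the optimal MDP policy for every horizon, and hence also for the average cost.

## III. Break-Even Policy

### A. The policy

We stretch slot $t$ over the interval $[t-1,t)$. A *schedule* is a list of broadcast times $0\le u_1\le\dots\le u_m<T$, with the conventions $u_0=0$ and $u_{m+1}=T$. Fix sets $Z_1,Z_2,\dots$, and let the $k$th broadcast reach $Z_k$ regardless of when it is made.

For $u\in[t-1,t)$, the *rate* $R(u)$ is the age cost that slot $t$ would have if only the broadcasts with $u_k\le u$ were made. Further broadcasts can only lower this cost. Hence the total age cost is at most $\int_0^T R$.

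The *meter* is the integral of $R$ since the last broadcast. Given $\theta>0$, the break-even policy broadcasts whenever the meter is about to exceed $\theta$. Formally, its broadcast times are given by $v_0=0$ and
$$v_{k+1}=\inf\Big\{u\in[v_k,T):\int_{v_k}^u R_k>\theta\Big\},\tag{2}$$
where $R_k$ is the rate when only its first $k$ broadcasts are counted. It stops when this set is empty. The rates are bounded, so there are finitely many broadcasts.

Algorithm 1 implements (2) online. In it, $x$ is the part of the slot that remains.

**Algorithm 1** (Break-even policy with parameter $\theta$)

```
M ← 0
for each slot t do
    x ← 1
    R ← age cost of slot t if nothing is broadcast
    while M + xR > θ do
        x ← x − (θ − M)/R;   M ← 0
        fetch and broadcast
        R ← age cost of slot t if nothing more is broadcast
    M ← M + xR
```

For additive costs, this takes $O(N)$ operations per slot and per broadcast.

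### B. Performance

On a reliable channel, one argues that between two break-even broadcasts any other policy either broadcasts or pays at least $\theta$. This argument fails with losses, because the other policy may already have reached the users that we keep missing. We instead match the $k$th broadcasts of two schedules, however far apart in time they are.

**Definition 2.** A schedule is *$\theta$-feasible* if $\int_{u_k}^{u_{k+1}}R\le\theta$ for $k=0,\dots,m$. Its *score* is $\theta m+\int_{u_m}^T R$.

The break-even schedule is $\theta$-feasible, and its meter equals $\theta$ at every broadcast. So its score $S$ equals $\int_0^T R$. If it makes $n$ broadcasts, then
$$\text{age cost}\le S,\qquad \theta n\le S.\tag{3}$$

**Lemma 1.** For every sequence $Z_1,Z_2,\dots$, the break-even schedule has the smallest score among all $\theta$-feasible schedules.

*Proof.* Let $u_1,\dots,u_m$ be $\theta$-feasible, with rate $R'$. We show by induction that $k\le m$ and $u_k\le v_k$ for all $k\le n$. Suppose this holds up to $k$.

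At any time in $[v_k,u_{k+1})$, the other schedule has made exactly $k$ broadcasts. They have the same outcomes as the first $k$ break-even broadcasts, and each was made no later than its counterpart. Every user is therefore at least as old, and
$$R'\ge R_k\quad\text{on }[v_k,u_{k+1}).\tag{4}$$
If $k<n$ and $v_{k+1}<u_{k+1}$, then (2) and (4) give
$$\int_{u_k}^{u_{k+1}}R'\ \ge\ \int_{v_k}^{u_{k+1}}R_k\ >\ \theta,$$
contradicting feasibility. Hence $u_{k+1}\le v_{k+1}<T$, which also gives $m\ge k+1$. This completes the induction.

If $m>n$, the other score is at least $\theta(n+1)\ge S$. If $m=n$, then (4) with $k=n$ gives $\int_{u_n}^T R'\ge\int_{v_n}^T R_n$, which proves the claim. ∎

For $L$ modes, set
$$\theta=\Big(\sum_{\ell=1}^L\frac1{C_\ell}\Big)^{-1},\qquad p_\ell=\frac{\theta}{C_\ell}.$$
Let $\pi_{BE}$ run Algorithm 1 and draw the mode of each broadcast independently according to $(p_\ell)$. For $L=1$, this policy is deterministic and $\theta=C_f$.

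**Theorem 1.** Fix any $L\ge1$ and any $C_1,\dots,C_L>0$ in the model of Section II.

1. For all $N$, $T$, nondecreasing costs $f_t$ and laws $\mu_\ell$, the expected age cost of $\pi_{BE}$ is at most $\mathrm{OPT}$, and its expected broadcast cost is at most $L\cdot\mathrm{OPT}$. Hence $J(\pi_{BE})\le(L+1)\,\mathrm{OPT}$.
2. No statistics-free policy, deterministic or randomized, is $\rho$-competitive with $\rho<L+1$, even for $N=1$.

*Proof.* See Appendix A. ∎

**Remark 1 (Multiple sensors).** Suppose that each broadcast carries the content of one sensor, that costs add over sensors, and that there is no shared capacity constraint. The restriction of a joint policy to one sensor is a randomized policy for that sensor. So running one meter per sensor preserves the ratio $L+1$, where $L$ is the number of modes per sensor.

**Remark 2 (Rebroadcasts).** If the age cost of a slot never exceeds $\theta$, then Algorithm 1 broadcasts at most once per slot.

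For unrestricted costs, no online policy limited to one broadcast per slot is competitive. Take one user with loss probability $1/2$ and no costs before slot $k$. In slot $k$, charge $2^k$ if the user has never received. A competitive policy spends at most $b$ in expectation before slot $k$, and so pays $\Omega(2^k)$. Broadcasting in every slot costs $kC_f+1$.

## IV. Power Control

The bound $L+1$ is weak when there are many power levels. We now show that knowledge of the path losses gives a constant ratio, even with a continuum of powers.

A broadcast at power $P>0$ costs $C_f+P$, where $C_f>0$. User $i$ has a known path loss $\gamma_i>0$ and receives the broadcast if $P\xi\ge\gamma_i$. The fading gains $\xi$ are i.i.d. over users and broadcasts. With $\psi(y)=-\ln\Pr(\xi<y)$, the loss probability is $e^{-\psi(\gamma_i/P)}$. The function $\psi$ is nonincreasing.

**Definition 3.** The fading law is *regular* if $h:=\psi(1)>0$, $I:=\int_0^\infty\psi<\infty$, and there is an $\alpha\ge1$ such that
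$$\psi(y/x)\le\alpha x\,\psi(y)\quad\text{for }0<y\le1\le x.\tag{5}$$
In this case we set $\kappa=2\alpha+6(1+1/h)I$.

*Example:* For Rayleigh fading, $\psi(y)=-\ln(1-e^{-y})$. So $h=0.4586\ldots$ and $I=\sum_{k\ge1}k^{-2}<1.645$. By concavity of $1-e^{-y}$, for $y\le 1\le x$,
$$\psi(y/x)\le\psi(y)+\ln x\le\frac{h+\ln x}{h}\,\psi(y)\le\frac{e^{h-1}}{h}\,x\,\psi(y).$$
Thus we may take $\alpha=1.27$, which gives $\kappa<34$.

Let $P_k=2^kC_f$ for $k\ge0$. Divide the users into the groups
$$G_0=\{i:\gamma_i\le P_0\},\qquad G_k=\{i:P_{k-1}<\gamma_i\le P_k\},\quad k\ge1.$$
The policy $\pi_{PC}$ runs Algorithm 1 separately for each nonempty group. Group $k$ uses the age costs of its own users, the power $P_k$ and the parameter $\theta_k=(C_f+P_k)/\kappa$. It ignores receptions caused by other groups, which can only lower the true ages. Let $S_k$ be its score.

A competing policy may use powers far below $P_k$. Imitating each such broadcast by one at power $P_k$ would be too expensive. The next lemma charges only a fraction of a broadcast for it.

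**Lemma 2.** Assume additive costs and regular fading. Let a policy of finite cost use the powers $Q_1,Q_2,\dots$ and incur the total age cost $A_k$ on $G_k$. Then
$$\mathbb E S_k\le\mathbb E A_k+\theta_k\,\mathbb E\sum_j d_k(Q_j),$$
where $d_0(Q)=1+\alpha Q/C_f$ and $d_k(Q)=(1+1/h)\,\psi(P_{k-1}/Q)$ for $k\ge1$.

*Proof.* See Appendix B. ∎

**Theorem 2.** For additive costs and independent regular fading, $J(\pi_{PC})\le(1+\kappa)\,\mathrm{OPT}$, where the benchmark may choose arbitrary powers adaptively. For Rayleigh fading, $\pi_{PC}$ is $35$-competitive for all $N$ and all path losses.

*Proof.* For $k\ge1$ we have $C_f+P_k\le3P_{k-1}$ and
$$P_{k-1}\,\psi(P_{k-1}/Q)\le2\int_{P_{k-1}/2}^{P_{k-1}}\psi(x/Q)\,dx.$$
The intervals of integration do not overlap. Hence, for every $Q>0$,
$$\sum_{k\ge0}(C_f+P_k)\,d_k(Q)\le2C_f+2\alpha Q+6(1+1/h)IQ\le\kappa\,(C_f+Q).$$
Summing Lemma 2 over the groups now gives $\sum_k\mathbb ES_k\le\mathrm{OPT}$. By (3), group $k$ has age cost at most $S_k$ and broadcast cost at most $\kappa S_k$. ∎

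## V. Index-Based Policy for One Broadcast per Slot

We now return to the average cost problem of [1] and add losses. There is one mode and at most one broadcast per slot. The costs are as in (1), with nondecreasing $\bar C_i$. The requests $s_i(t)$ are Bernoulli$(q_i)$, independent over slots and independent of the channel.

User $i$ receives a broadcast with probability $r_i>0$, and we write $\bar r_i=1-r_i$. The joint loss law remains arbitrary. For each user with $\bar r_i>0$, we assume
$$\bar r_i\,\limsup_{\tau\to\infty}\frac{1+\bar C_i(\tau+1)}{1+\bar C_i(\tau)}<1.\tag{6}$$
This holds for all bounded or polynomial costs, however small $r_i$ is.

Without rebroadcasts, the SCSP must anticipate future requests. Define
$$U_i(\tau)=q_i\sum_{k\ge1}\bar r_i^{\,k}\,\bar C_i(\tau+k),\qquad W_i(x,s)=r_i\big[s\,\bar C_i(x)+U_i(x)-U_i(0)\big].$$
The index $W_i(x,s)$ is the expected extra cost to user $i$ of skipping the current slot, if every later slot has a broadcast. It is nonnegative and nondecreasing in $x$.

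The policy $\pi_W$ keeps a meter $M$, initially $0$. In slot $t$ it computes
$$W(t)=\sum_{i=1}^N W_i\big(\tau_i(t-1)+1,\ s_i(t)\big).$$
If $M+W(t)>C_f$, it broadcasts and resets $M$ to $0$. Otherwise it adds $W(t)$ to $M$. It needs only the marginal probabilities $q_i$ and $r_i$.

*Example:* If $\bar C_i(x)=c_ix$, then $W_i(x,s)=c_i\,x\,(r_is+\bar r_iq_i)$.

Let $J_T(\pi)$ be the expected cost over $T$ slots, and let $\bar J(\pi)=\limsup_T J_T(\pi)/T$.

**Theorem 3.** Assume (6), and let $\eta=\sum_i r_iU_i(0)\ge0$. Every policy $\pi$ that makes at most one broadcast per slot and does not see future requests satisfies
$$\bar J(\pi_W)\le2\bar J(\pi)-\eta.$$

*Proof.* See Appendix C. ∎

**Remark 3 (The Whittle index rule).** The rule in [1, Section IV] has no constant-factor guarantee, even on a reliable channel. Take identical users with $\bar C(\tau)=\tau$, and let $C_f=NqK$. When $m$ users request, that rule fetches if $m\,g(\tau)>C_f$, where $g(\tau)=q\tau(\tau+1)/2+(1-q)\tau$.

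Let $K$ avoid the values of $g$. As $N\to\infty$ we have $m/N\to q$, so the rule becomes periodic. Its period is asymptotic to $\sqrt{2K/q}$ for large $K$. A period $\tau$ costs $Nq\,[K/\tau+(\tau-1)/2]$ per slot. Comparing with the period $\lceil\sqrt{2K}\rceil$ gives the limiting ratio $(1+q)/(2\sqrt q)$, which is unbounded as $q\to0$.

## VI. Known Channels without Feedback

Finally, consider one mode and additive costs, with rebroadcasts allowed. Suppose that the reception probabilities $r_i$ are known but that no outcomes are reported. Let $\mathrm{OPT}^\circ$ be the optimal cost without feedback when all the $f_t$ are known in advance. On a reliable channel, $\mathrm{OPT}^\circ=\mathrm{OPT}$.

A *plan* is a nondecreasing integer sequence $n$ with $n(0)=0$, where $n(t)$ counts the broadcasts up to slot $t$. User $i$ receives nothing in slots $s+1,\dots,t$ with probability $(1-r_i)^{n(t)-n(s)}$. Writing each $c_{i,t}$ as a sum of its increments shows that the expected age cost of slot $t$ has the form
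$$F_t(n)=\sum_{s=0}^{t-1}\varphi_{s,t}\big(n(t)-n(s)\big),\tag{7}$$
where each $\varphi_{s,t}$ is nonnegative, nonincreasing and convex on $\mathbb Z_+$.

For a price $c>0$, define
$$V_t(c)=\min_n\Big[c\,n(t)+\sum_{u\le t}F_u(n)\Big].$$
Let $n^*_t(c)$ be the smallest value of $n(t)$ among the minimizers. It depends only on $f_1,\dots,f_t$.

The policy $\pi_{RP}$ draws one random price $c\in(0,C_f]$ with density $e^{c/C_f}/((e-1)C_f)$, as in [5], [6]. In slot $t$ it brings its total number of broadcasts up to $n^*_t(c)$.

**Theorem 4.** In this setting $n^*_t(c)$ is nondecreasing in $t$, and
$$J(\pi_{RP})\le\frac{e}{e-1}\,\mathrm{OPT}^\circ.$$
No online policy has a smaller ratio, even for one user on a reliable channel.

*Proof.* See Appendix D. ∎

## VII. Conclusion

We studied age aware fetching and broadcast when each broadcast reaches a random set of users. With immediate feedback and rebroadcasts, the worst-case price of knowing neither the requests nor the channel is exactly $L+1$, for any number of users. The same comparison lemma gave a constant ratio for power control under regular independent fading. It also gave a factor $2$ index policy for the stationary model with one broadcast per slot.

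For one mode with both feedback and a known channel, our results only place the optimal ratio between $e/(e-1)$ and $2$. Its exact value is open. We have not optimized the constant $35$, and we have not treated channels with memory or sensors that share a capacity constraint.

## Appendix A: Proof of Theorem 1

*Proof of Part 1.* Let $(\ell_k,Z_k)$, $k\ge1$, be i.i.d. pairs, where $\Pr(\ell_k=\ell)=p_\ell$ and $Z_k$ has law $\mu_{\ell_k}$ given $\ell_k$. We realize $\pi_{BE}$ by giving its $k$th broadcast the $k$th pair.

Let $\pi$ be any benchmark policy of finite cost. We build a *shadow schedule* on the same sequence of pairs. The shadow runs a private copy of $\pi$ and acts as follows in slot $t$.

- Whenever the copy asks for a broadcast in mode $\ell$, the shadow broadcasts repeatedly at time $t-1$ until it uses a pair with $\ell_k=\ell$. It reports that $Z_k$, and no other outcome, to the copy.
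- Once the copy has finished slot $t$, the shadow makes a *forced* broadcast whenever its own meter is about to exceed $\theta$ in $[t-1,t)$. These outcomes are not reported to the copy.

The shadow is $\theta$-feasible by construction.

The purpose of each pair is decided before the pair is seen. So, given the past, a call for mode $\ell$ uses $1/p_\ell=C_\ell/\theta$ pairs in expectation and returns a set with law $\mu_\ell$. The copy therefore has the same law as a true run of $\pi$. Moreover, $\theta$ times the expected number of unforced broadcasts equals the expected broadcast cost of $\pi$.

Every reception of the copy in slot $t$ is a reception of the shadow at time $t-1$. Hence, throughout $[t-1,t)$, the shadow's rate is at most the copy's age cost for slot $t$.

Each forced broadcast ends an interval on which the shadow's rate integrates to exactly $\theta$. These intervals and the final interval $[u_m,T)$ are disjoint. Thus the forced broadcasts and the final interval together contribute at most the copy's total age cost to the score.

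It follows that the shadow's expected score is at most $J(\pi)$. Applying Lemma 1 to every realization and taking the infimum over $\pi$ gives
$$\mathbb ES\le\mathrm{OPT}.$$
By (3), this bounds the expected age cost of $\pi_{BE}$.

Whether $\pi_{BE}$ makes a $k$th broadcast is independent of $\ell_k$, and $\mathbb EC_{\ell_k}=\sum_\ell p_\ell C_\ell=L\theta$. So its expected broadcast cost is $L\theta\,\mathbb En\le L\,\mathbb ES\le L\cdot\mathrm{OPT}$.

*Proof of Part 2.* Take one user with $\tau(0)=0$ and $f_t(\tau)=\mathbf 1\{\tau\ge t\}$. Each slot then costs $1$ until the first reception. Suppose a statistics-free policy is $\rho$-competitive. We may assume $\rho>1$.

First consider the *null channel*, on which every broadcast fails. Let $X(t)$ be the amount that the policy spends on broadcasts in the first $t$ slots of this channel. For horizon $t$ we have $\mathrm{OPT}=t$, so
$$\mathbb EX(t)\le(\rho-1)t+b.\tag{8}$$

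Now fix $\varepsilon>0$ and choose $\ell$ uniformly at random. Let mode $\ell$ fail with probability $e^{-\varepsilon C_\ell}$, and let all other modes always fail. The benchmark can repeat mode $\ell$ in slot $1$ until it succeeds. Hence, for every $T$,
$$\mathrm{OPT}\le\frac{C_\ell}{1-e^{-\varepsilon C_\ell}}\le\frac1\varepsilon+C_{\max},\qquad C_{\max}=\max_\ell C_\ell.$$

Condition on the policy's internal randomness. Until its first success, it acts as it does on the null channel. Suppose it has spent $x_j$ on mode $j$ along that path, with $\sum_jx_j=x$. By convexity, the probability of no success so far is
$$\frac1L\sum_j e^{-\varepsilon x_j}\ge e^{-\varepsilon x/L}.$$
A broadcast that raises the spending from $x$ to $x'$ thus contributes at least $(x'-x)e^{-\varepsilon x/L}\ge\int_x^{x'}e^{-\varepsilon y/L}dy$ to the expected cost. Adding the age costs and using competitiveness, we get
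$$\sum_{t=1}^T\mathbb E\,e^{-\varepsilon X(t)/L}+\mathbb E\int_0^{X(T)}e^{-\varepsilon y/L}\,dy\ \le\ \rho\Big(\frac1\varepsilon+C_{\max}\Big)+b.$$

The sum stays bounded as $T\to\infty$, so $X(T)\to\infty$ almost surely. The integral term therefore tends to $L/\varepsilon$. Jensen's inequality and (8) now give
$$\sum_{t\ge1}e^{-\varepsilon((\rho-1)t+b)/L}+\frac L\varepsilon\ \le\ \rho\Big(\frac1\varepsilon+C_{\max}\Big)+b.$$
Multiplying by $\varepsilon$ and letting $\varepsilon\to0$ yields $L/(\rho-1)+L\le\rho$. This is equivalent to $\rho\ge L+1$. ∎

## Appendix B: Proof of Lemma 2

Fix $k$ and write $\theta=\theta_k$. We construct a $\theta$-feasible shadow schedule for $G_k$ whose outcomes $Z_1,Z_2,\dots$ are i.i.d. with the law of a broadcast at power $P_k$. By Lemma 1, it suffices to bound its expected score. The shadow again runs a copy of the given policy. The copy's receptions outside $G_k$ are simulated with independent randomness.

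*Case (a): $k=0$.* When the copy uses power $Q$, the shadow makes $m=\lceil\alpha Q/C_f\rceil\le d_0(Q)$ broadcasts at the start of the slot. For $i\in G_0$,
$$m\,\psi(\gamma_i/P_0)\ge\psi(\gamma_i/Q).$$
This follows from monotonicity if $Q\le P_0$, and from (5) otherwise.

So each user is at least as likely to receive one of the $m$ broadcasts as a single broadcast at power $Q$. Users are independent, so deleting successful users independently with suitable probabilities produces exactly the law at power $Q$. We report this thinned set to the copy. Forced broadcasts are added and charged as in Appendix A, which gives the bound.

*Case (b): $k\ge1$.* For $j\ge1$ and $i\in G_k$, let $\Pi_{j,i}$ be independent unit-rate Poisson processes on $[0,\infty)$. Set
$$Z_j=\{i\in G_k:\ \Pi_{j,i}\text{ has a point in }[0,\psi(\gamma_i/P_k)]\}.$$
These sets are i.i.d. with the required law.

We call the restriction of $(\Pi_{j,i})_{i\in G_k}$ to $[0,h]$ *tape $j$*. Since $\gamma_i\le P_k$, we have $\psi(\gamma_i/P_k)\ge h$. So every user with a point on tape $j$ belongs to $Z_j$.

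A head reads the tapes in order, under the following rules.

- When the copy uses power $Q$ in slot $t$, the head reads a length $\psi(P_{k-1}/Q)$ at time $t-1$. It continues on the next tape whenever it reaches the end of one. User $i$ receives the copy's broadcast if and only if it has a point in the first $\psi(\gamma_i/Q)$ units read. This length is available because $\gamma_i>P_{k-1}$.
- Once the copy has finished slot $t$, the head skips to the start of the next tape whenever the shadow's meter is about to exceed $\theta$ in $[t-1,t)$.
- When the head leaves tape $j$, for either reason, the shadow makes its $j$th broadcast, with outcome $Z_j$.

The shadow is $\theta$-feasible. No decision depends on points ahead of the head. By independence of Poisson increments, the copy therefore has the law of a true run of the policy.

*Epoch $j$* is the period $[u_{j-1},u_j)$ that the head spends on tape $j$, where the last epoch ends at $T$. We use the following quantities, all of which are $0$ for epochs that are never reached.

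- $X_j$ is the contribution of the epoch to the score. It equals $\theta$ if the epoch ends with a broadcast, and the final value of the meter otherwise.
- $\lambda_j\le h$ is the length read on tape $j$.
- $\nu_{j,i}$ is the number of points of user $i$ read on tape $j$.
- $B_j$ is the copy's age cost on $G_k$ during the epoch, with the cost of each slot spread uniformly over that slot.

Condition on the history up to the start of epoch $j$. Let $\sigma$ be the time at which the shadow's meter would be about to exceed $\theta$ if it made no further broadcast, with $\sigma=T$ if there is no such time. Let $g_i$ be the contribution of user $i$ to that meter at time $\sigma$. The numbers $g_i$ are determined by the history, and $\sum_ig_i\le\theta$. We claim that
$$X_j\le\frac{\theta\lambda_j}{h}+\sum_{i\in G_k}g_i\,\nu_{j,i}+B_j.\tag{9}$$

If the head reaches the end of the tape, then $\lambda_j=h$ and (9) is immediate. Otherwise $u_j=\sigma$ and $X_j=\sum_ig_i$. A user with $\nu_{j,i}\ge1$ is covered by the middle term of (9).

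Consider a user with $\nu_{j,i}=0$. Each of its receptions in the copy before time $\sigma$ came from a tape $j'<j$. Then $i\in Z_{j'}$, and the shadow's broadcast $j'$ took place no earlier than that reception. So, throughout the epoch, this user is at least as old in the copy as in the shadow. It therefore contributes at least $g_i$ to $B_j$. This proves (9).

The length $\lambda_j$ is a bounded stopping time for tape $j$, in the filtration that also contains the history and the independent randomness. By optional stopping, $\nu_{j,i}$ and $\lambda_j$ have the same conditional expectation. Hence (9) gives
$$\mathbb EX_j\le\theta\,(1+1/h)\,\mathbb E\lambda_j+\mathbb EB_j.$$
Finally, $\sum_jB_j=A_k$, and $\sum_j\lambda_j$ is the sum of $\psi(P_{k-1}/Q)$ over the copy's broadcasts. Summing over $j$ completes the proof. ∎

## Appendix C: Proof of Theorem 3

Let $a(t)\in\{0,1\}$ indicate a broadcast in slot $t$. Write $x=\tau_i(t-1)+1$ and $s=s_i(t)$. Given the past, the current requests and $a(t)$, the expectation of $s\,\bar C_i(\tau_i(t))+U_i(\tau_i(t))$ is
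$$\bar r_i\big[s\,\bar C_i(x)+U_i(x)\big]+r_iU_i(0)+(1-a(t))\,W_i(x,s).$$
The first term does not involve $a(t)$. Its average over $s$ is
$$\bar r_i\big[q_i\bar C_i(x)+U_i(x)\big]=U_i(\tau_i(t-1)).$$
Let $U(\tau)=\sum_iU_i(\tau_i)$. Summing over users and slots gives
$$J_T(\pi)+\mathbb EU(\tau(T))=U(\tau(0))+T\eta+D_T(\pi),\tag{10}$$
where
$$D_T(\pi)=\mathbb E\sum_{t\le T}\big[a(t)\,C_f+(1-a(t))\,W(t)\big].$$

Next, add a dummy user $0$ that receives every broadcast, and define
$$\tilde f_t(\tau)=\mathbf 1\{\tau_0\ge1\}\sum_{i=1}^NW_i(\tau_i,s_i(t)).$$
This function is nonnegative and nondecreasing. Under these age costs, a policy with at most one broadcast per slot has total cost $D_T$.

After a broadcast, the rate is zero for the rest of the slot. So Algorithm 1 with $\theta=C_f$ coincides with $\pi_W$. Applying Theorem 1 conditionally on the requests gives
$$D_T(\pi_W)\le2D_T(\pi)\quad\text{for all }T.\tag{11}$$

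It remains to control the terminal term in (10). We may assume $\bar J(\pi)<\infty$.

If $\bar r_i=0$, then $U_i=0$. Otherwise, (6) gives constants $B_i$ and $\beta_i<1/\bar r_i$ such that
$$1+\bar C_i(\tau+k)\le B_i\,\beta_i^k\,(1+\bar C_i(\tau))\quad\text{for all }\tau,k\ge0.$$
So $U_i(\tau)$ is at most a constant times $1+q_i\bar r_i\bar C_i(\tau+1)$.

Whatever the action, user $i$ has expected cost at least $q_i\bar r_i\,\mathbb E\bar C_i(\tau_i(T)+1)$ in slot $T+1$. Hence, for some constant $B$,
$$\mathbb EU(\tau(T))\le B\,\big(1+J_{T+1}(\pi)-J_T(\pi)\big).$$

Fix $\delta>0$. Since $J_T(\pi)=O(T)$, every interval $[T,(1+\delta)T]$ contains an integer $T'$ with $J_{T'+1}(\pi)-J_{T'}(\pi)=O(1)$, uniformly in $T$. The quantity $D_T$ is nondecreasing in $T$, so (10) gives
$$0\le D_T(\pi)\le D_{T'}(\pi)\le J_{T'}(\pi)-T'\eta+O(1).$$
Therefore $\bar J(\pi)\ge\eta$ and
$$\limsup_T\frac{D_T(\pi)}{T}\le(1+\delta)\big(\bar J(\pi)-\eta\big).$$
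Finally, (10) for $\pi_W$, together with $U\ge0$ and (11), gives
$$\bar J(\pi_W)\le\eta+2(1+\delta)\big(\bar J(\pi)-\eta\big).$$
Letting $\delta\to0$ proves the theorem. ∎

## Appendix D: Proof of Theorem 4

Fix $c>0$ and write $n^*_t=n^*_t(c)$. We first prove the following lemma.

**Lemma 3.** If $m$ attains $V_t(c)$, then $m(s)\ge n^*_s$ for all $s\le t$.

*Proof.* Suppose $\Delta=n^*_s-m(s)>0$. Let $n$ attain $V_s(c)$ with $n(s)=n^*_s$. Define
$$w(u)=\begin{cases}\min\{\Delta,\ (n(u)-m(u))^+\},&u\le s,\\ \Delta,&s<u\le t.\end{cases}$$
Set $m'=m+w$ on $\{0,\dots,t\}$ and $n'=n-w$ on $\{0,\dots,s\}$. Note that $w(0)=0$ and $w(s)=\Delta$.

The map $y\mapsto\min\{\Delta,y^+\}$ is nondecreasing and $1$-Lipschitz. So, over any interval $[u,v]$ with $v\le s$, the increments of $m'$ and $n'$ lie between those of $m$ and $n$ and have the same sum. In particular, $m'$ and $n'$ are plans. Convexity in (7) gives
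$$F_v(m')+F_v(n')\le F_v(m)+F_v(n)\quad\text{for }v\le s.$$
For $v>s$, every increment of $m'$ ending at $v$ is at least that of $m$. Hence $F_v(m')\le F_v(m)$. We also have $m'(t)+n'(s)=m(t)+n(s)$.

Thus the sum of the two objectives does not increase, so $m'$ and $n'$ are both minimizers. But $n'(s)<n^*_s$, which contradicts the definition of $n^*_s$. ∎

*Upper bound.* Let $m$ attain $V_t(c)$ with $m(t)=n^*_t$. By Lemma 3, for all $s\le t$,
$$n^*_t-n^*_s\ge m(t)-m(s)\ge0.$$
So $n^*$ is a plan, and monotonicity in (7) gives $F_t(n^*)\le F_t(m)$.

Restricting $m$ to the first $t-1$ slots shows that $F_t(m)\le V_t(c)-V_{t-1}(c)$. Summing over $t$, the expected age cost of $n^*$ is at most $V_T(c)$.

The function $V_T$ is concave, and $n^*_T(c)$ is a supergradient at $c$. Hence $n^*_T(c)=V_T'(c)$ for almost every $c$, and
$$J(\pi_{RP})\le\int_0^{C_f}\big(C_fV_T'(c)+V_T(c)\big)\frac{e^{c/C_f}}{(e-1)C_f}\,dc=\frac{e\,V_T(C_f)-V_T(0^+)}{e-1}.$$
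Since $V_T(C_f)=\mathrm{OPT}^\circ$ and $V_T\ge0$, the upper bound follows.

*Lower bound.* This is the ski rental bound [5], which we include for completeness. Take one user on a reliable channel. Divide time into phases, each of which ends after any given slot with probability $\delta$. A slot costs $\delta C_f$ if there has been no broadcast in the current phase, and $0$ otherwise.

Phase lengths are geometric, so every online policy pays at least $C_f$ per phase in expectation. On a phase of length $\Lambda$, the benchmark pays $C_f\min\{1,\delta\Lambda\}$. The expectation of this tends to $(1-1/e)\,C_f$ as $\delta\to0$. Taking many phases makes the additive constant $b$ negligible, so the ratio is at least $e/(e-1)$. ∎
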